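# On the Existence of Causal Abstractions: Stochastic Transformations and Continuous Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otsuka and Saigo define an abstraction of a causal model as a natural transformation. They show that a deterministic one between finite models exists exactly under a condition called causal homogeneity. We give a necessary and sufficient condition that does not assume determinism, and we describe all abstractions. Between finite models, every abstraction is a unique mixture of deterministic homogeneous ones. For models with densities on standard Borel spaces, with naturality understood up to null sets, every abstraction is a unique mixture of transformations satisfying a stochastic form of homogeneity. Randomness is then indispensable, even for a pair of Gaussian models. In both settings we prove a zero-one law: if no exact abstraction exists, every transformation has worst-case error one.

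## 1. Introduction

A system can usually be modeled at several levels of detail, and a theory of causal abstraction should say when a coarse model faithfully summarizes a fine one (Rubenstein et al., 2017; Beckers and Halpern, 2019). Otsuka and Saigo (2022) gave a categorical answer, in which models are functors and an abstraction is a natural transformation. Their main theorem says that functions between finite value sets yield an abstraction exactly when the values they merge have the same effects on the coarse variables. Their definition admits stochastic transformations, but the theorem does not cover them, and continuous variables are left as an open task. The later existence criteria known to us also concern deterministic maps.

In this paper we treat stochastic transformations and continuous variables. There are three results.

1. For finite models, the natural transformations form a simplex whose vertices are the deterministic homogeneous transformations (Theorem 6). This solves the existence problem in the original setting with no further hypothesis.
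2. If the fine model has densities, the transformations that are natural up to null sets are the unique mixtures of stochastic homogeneous transformations (Theorem 10). The coarse model is arbitrary. A Gaussian example shows that deterministic criteria miss some abstractions.
3. In both settings, a transformation whose total variation error is bounded by any constant below one, over all diagrams, already guarantees that an exact abstraction exists.

Sections 2 and 3 fix the framework. Section 4 introduces experiments and a shuffling lemma used in both main proofs. Section 5 relates the results to earlier work. Sections 6 and 7 give the existence conditions for finite and for continuous variables, and Section 8 discusses their scope. The longer proofs are in the appendices.

## 2. Categorical Representation of Causal Models

We use the formalism of Jacobs et al. (2019). Let $G$ be a finite directed acyclic graph. The objects of $\mathsf{Syn}_G$ are finite lists of variables, with repetitions allowed. The entries of a list are called *wires*, and $I$ is the empty list. The morphisms are string diagrams built from boxes, swaps, copiers and discards.

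Each variable $Y$ has two boxes, its mechanism $\mathrm{PA}(Y)\to Y$ and its intervened state $I\to Y$. We write $b:P\to Y$ for a box of either kind. The wires of $P$ carry distinct variables. Finitely many further boxes of this form, representing other interventions, may be added without changing any proof.

A *causal model* $F$ assigns a nonempty standard Borel space to each variable and a Markov kernel to each box. It extends to a functor that sends lists to products and gives swaps, copiers and discards their usual meaning. The model is *finite* if all its spaces are finite, so that its kernels are stochastic matrices.

A *wiring* is a diagram without boxes. It acts by $(a_i)_i\mapsto(a_{w(j)})_j$, with the same index map $w$ in every model. A *run* of $b:P\to Y$ is a diagram $A\to A\otimes Y$ that keeps all the wires of $A$, feeds copies of some of them to $b$, and appends the result.

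**Lemma 1.** *Every diagram is a composite of runs followed by a wiring.*

**Proof.** Applying a box to some wires amounts to a run followed by a wiring that discards the inputs and reorders the remaining wires. A run that follows a wiring can be moved before it, by feeding the box from the wires of which its inputs are copies. Wirings compose to wirings. ∎

## 3. Abstraction of Causal Models

Let $F_G$ and $F_H$ be models of graphs $G$ and $H$. Let $\Phi:\mathsf{Syn}_G\to\mathsf{Syn}_H$ be a functor preserving parallel composition, swaps, copiers and discards. Then the *micro* model $F=F_G$ and the *macro* model $F'=F_H\Phi$ are both models of $\mathsf{Syn}_G$. Nothing else about $\Phi$ will be used.

We abbreviate $F(A)$ and $F'(A)$ as $A$ and $A'$, and put $f_b=F(b)$ and $g_b=F'(b)$. Juxtaposition denotes composition of kernels. A *family* $\alpha$ consists of one kernel $\alpha_A:A\to A'$ for each list $A$, with no compatibility assumed.

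**Definition 2 ($\Phi$-abstraction; Otsuka and Saigo, 2022).** $F_H$ is a *$\Phi$-abstraction* of $F_G$ if some family $\alpha$ is a natural transformation $F\Rightarrow F'$, that is,
$$\alpha_B\,F(h)=F'(h)\,\alpha_A\qquad\text{for every diagram }h:A\to B.\tag{1}$$

Write $\|\mu-\nu\|=\sup_D|\mu(D)-\nu(D)|$ for total variation distance. It is at most one, is convex, and does not increase under kernels.

**Definition 3 (error).** The *error* of a family $\alpha$ on $h:A\to B$ is
$$\mathrm{err}(\alpha,h)=\sup_{a\in A}\big\|\alpha_BF(h)(\cdot\mid a)-F'(h)\alpha_A(\cdot\mid a)\big\|.$$

Definition 2 does not require $\alpha_{A\otimes B}=\alpha_A\otimes\alpha_B$. Under that requirement, (1) for the copier becomes the usual definition of a deterministic kernel (Fritz, 2020). Without it there are more abstractions. For example, let both models be one fair coin, and let $\alpha$ flip either all wires or none, each with probability $1/2$. This family is natural, although on a single wire its output is independent of its input.

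## 4. Intervention and Repetition

An *experiment* is a diagram $e:I\to A$. It may intervene on variables, run a mechanism repeatedly, and report the results in any order. A *random experiment* is a probability distribution on the countably many experiments with a given output list. Its laws $F(e)$ and $F'(e)$ are the corresponding mixtures. Put
$$\varepsilon(\alpha)=\sup\{\mathrm{err}(\alpha,e): e\text{ an experiment}\}.$$
By convexity, $\varepsilon(\alpha)$ also bounds the error on random experiments.

A family sees the reported values but not the diagram that produced them. We can exploit this by reporting every value twice, the second time in a hidden order.

For a list $A$, let $\sigma$ be a uniformly random permutation of its wires that preserves their variables. Let $w_\sigma:A\to A\otimes A$ be the wiring $a\mapsto(a,a\sigma)$, where $(a\sigma)_j=a_{\sigma(j)}$. Fix a default value in each macro space $X'$. The *shuffled version* $\beta$ of a family $\alpha$ acts on $a\in A$ as follows. Draw $\sigma$, and then draw $(u,v)$ from $\alpha_{A\otimes A}(\cdot\mid a,a\sigma)$. Return $u$ if $v=u\sigma$, and the default values otherwise.

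**Lemma 4.** *The shuffled version has the following properties.*

1. *For every $h:D\to A$ and $z\in D$,*
$$\|\beta_AF(h)(\cdot\mid z)-F'(h)\alpha_D(\cdot\mid z)\|\le\max_\sigma\mathrm{err}(\alpha,w_\sigma h).$$
2. *If a value $x$ occupies exactly $m\geq1$ of the $X$-wires of $a$, then $\beta_A(\cdot\mid a)$ is nonconstant on these wires with probability at most $1/m$.*
3. *If (1) holds at $a$ for every $w_\sigma$, then $\beta_A(\cdot\mid a)=\alpha_A(\cdot\mid a)$.*

**Proof.** Let $c_\sigma(u,v)$ be the returned value. Then $\beta_A$ is the average of $c_\sigma\alpha_{A\otimes A}F(w_\sigma)$, and $c_\sigma F'(w_\sigma)$ is the identity. This gives parts 1 and 3.

For part 2, condition on $a\sigma$ and $(u,v)$. Let $J_1$ and $J_2$ be the sets of $X$-wires carrying $x$ in $a$ and in $a\sigma$. The pair $(u,v)$ depends on $\sigma$ only through $a\sigma$, so $\sigma$ still restricts to a uniformly random bijection $J_2\to J_1$.

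If $u$ is constant on $J_1$, so is the output. Otherwise $u$ takes some value $c$ on exactly a nonempty proper subset $S$ of $J_1$. The output can then be nonconstant on $J_1$ only if $v=u\sigma$, which forces $\sigma$ to map $\{j\in J_2:v_j=c\}$ onto $S$. This has probability at most $1/\binom m{|S|}\le1/m$. ∎

## 5. Comparison with Existing Approaches

The closest result is Theorem 8 of Otsuka and Saigo (2022). Their causal homogeneity is an analogue of the lumpability of Markov chains (Kemeny and Snell, 1960), which Hoessly (2024) studies for Bayesian networks. Xia and Bareinboim (2024, Proposition 2) give a corresponding criterion for structural causal models. Buchholz et al. (2024, Lemma 6.5) give an existence condition on general measurable spaces. All of these start from a given deterministic map.

Englberger and Dhami (2025) and Lorenz and Tull (2026) extend the categorical theory to other semantics and to clusters of variables. For Markov categories, both require deterministic components. Their syntactic functors run from the high level to the low level. This causes no difficulty here, since such a functor again yields two models on a common syntax, to which our theorems can be applied.

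Stochastic maps between causal models appear in Buchholz et al. (2024, Definition 4.2) and in Felekis et al. (2026). In particular, equation (3) below is what the interventional consistency of Buchholz et al. requires of a product kernel when the inputs of a box are intervened on. Our contribution is to show that this equation, together with a condition at atoms, accounts for all natural transformations, however their outputs are correlated.

One could also impose (1) on single boxes only. For given transformations, the existence of $g_b$ is then the comparison problem of Blackwell (1953). Section 6 shows that this requirement is strictly weaker than Definition 2. Similarly, the approximate abstractions of Beckers et al. (2020) and Rischel and Weichwald (2021) measure error on single executions of a model, whereas our zero-one law concerns all diagrams.

Three ideas in the proofs are borrowed. The finite representation evaluates $\alpha$ at a tautological point, as in the Yoneda lemma. The continuous representation uses empirical measures, as in the approach to de Finetti's theorem of Diaconis and Freedman (1980). Reusing a random value whenever its argument recurs is known as stochastic memoization (Goodman et al., 2008).

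## 6. Existence Conditions for Finite Variables

In this section both models are finite. Let $\tau=(\tau_X:X\to X')_X$ be a collection of functions, applied to lists wire by wire.

**Definition 5 (homogeneous functions).** The collection $\tau$ is *homogeneous* if
$$(\tau_Yf_b)(\cdot\mid p)=g_b(\cdot\mid\tau p)\qquad\text{for all }b:P\to Y\text{ and }p\in P.\tag{2}$$

For surjective $\tau$, this says that each $f_b$ is causally homogeneous in the sense of Otsuka and Saigo, and that $g_b$ is the induced mechanism.

Let $s=\sum_X|X|$, let $k$ be the number of pairs $(b,p)$, and let $d$ be the largest number of values of a variable in either model. Put
$$\gamma=\min_\tau\max_{b,p}\big\|(\tau_Yf_b)(\cdot\mid p)-g_b(\cdot\mid\tau p)\big\|.$$
Thus $\gamma>0$ exactly when no $\tau$ is homogeneous.

**Theorem 6.** *Let $F$ and $F'$ be finite.*

*(a) The natural transformations $F\Rightarrow F'$ are exactly the families*
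$$\alpha_A(\cdot\mid a)=\sum_\tau Q(\tau)\,\delta_{\tau a},$$
*where $Q$ is a probability distribution on the homogeneous collections. The distribution $Q$ is unique.*

*(b) If no collection is homogeneous, then for every family $\alpha$ and every $n\ge1$ there is a diagram $h$ with $2n(s+k)$ output wires such that*
$$\mathrm{err}(\alpha,h)\ \ge\ 1-\frac{s+2kd/\gamma^2}{n}.$$

**Proof.** A homogeneous $\tau$ commutes with wirings, and by (2) it commutes with runs. It is therefore natural by Lemma 1. Since (1) is linear in $\alpha$, mixtures are natural too.

Conversely, let $\alpha$ be natural. Let $T$ be the list with one $X$-wire for each variable $X$ and each value $x\in X$. Let $\theta\in T$ be the point that carries $x$ on the wire indexed by $(X,x)$. A point of $T'$ is the same thing as a collection $\tau$. Put $Q=\alpha_T(\cdot\mid\theta)$, which is the only possible choice.

For every $a\in A$ there is a wiring $T\to A$ that sends $\theta$ to $a$. In the macro model it sends $\tau$ to $\tau a$. Equation (1) for this wiring gives the displayed formula for $\alpha_A$.

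Now take the run $T\to T\otimes Y$ of $b$ on the wires indexed by the entries of $p$. Evaluating (1) at input $\theta$ and output $(\tau,y')$ gives
$$Q(\tau)\,(\tau_Yf_b)(y'\mid p)=Q(\tau)\,g_b(y'\mid\tau p).$$
Hence every $\tau$ with $Q(\tau)>0$ is homogeneous. This proves (a). For (b), see Appendix A. ∎

Causal homogeneity is therefore necessary even when stochastic transformations are allowed. Moreover, given stochastic matrices $(\alpha_X)_X$ extend to an abstraction exactly when they are, jointly, a convex combination of homogeneous collections.

As an illustration, let the micro model be one uniform variable on $\{1,2,3\}$ and the macro model a fair coin, with uniform intervened states. Send $1$ to heads, $2$ to tails, and $3$ to a fair toss. This satisfies (1) for each box. But no subset of $\{1,2,3\}$ has probability $1/2$, so there is no abstraction, and every family has worst-case error one. Checking box by box suffices for functions but not for stochastic matrices.

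Definition 2 involves infinitely many matrices and equations. Theorem 6 reduces it to a finite search, whose complexity can be stated exactly.

**Corollary 7.** *For finite $F$ and $F'$ given by tables of rational numbers, deciding whether a natural transformation $F\Rightarrow F'$ exists is NP-complete.*

**Proof.** A homogeneous $\tau$ is a certificate that can be checked in polynomial time. For hardness we use PARTITION, the NP-complete problem of splitting given positive integers into two parts of equal sum (Karp, 1972). Take one variable whose two boxes have probabilities proportional to these integers, and a fair coin as the macro model. The homogeneous functions are the required splittings. ∎

## 7. Existence Conditions for Continuous Variables

We now allow arbitrary standard Borel spaces. The model $F$ *has densities* if each variable $Y$ carries a $\sigma$-finite measure $m_Y$ such that $f_b(\cdot\mid p)\ll m_Y$ for all $b:P\to Y$ and all $p$. This covers countable models, additive noise models whose noise has a Lebesgue density, and models with variables of both kinds. Intervened states may be arbitrary, since they can be added to $m_Y$. We assume nothing about $F'$.

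Enumerate the experiments $I\to X$, and let $\ell_X$ be the random experiment that picks the $i$-th with probability $2^{-i}$. Put $\lambda_X=F(\ell_X)$ and $\lambda'_X=F'(\ell_X)$. For a list $A$, let $\lambda_A$ and $\lambda'_A$ be the product measures. An *atom* is a value $x$ with $\lambda_X(\{x\})>0$, that is, a value that some experiment produces with positive probability.

As usual for conditional distributions, we disregard null sets.

**Definition 8 (almost natural).** A Borel subset of $A$ is *negligible* if it has $F(e)$-measure zero for every experiment $e:I\to A$. A family is *almost natural* if, for each $h$, equation (1) holds outside a negligible set of inputs. Families that agree outside negligible sets are identified.

Every natural family is almost natural. For countable models whose intervened states have full support, the two notions coincide.

For kernels $\kappa=(\kappa_X:X\to X')_X$, let $\kappa_A$ be the kernel that applies them independently on the wires of $A$. Put $\pi_A(da,da')=\lambda_A(da)\,\kappa_A(da'\mid a)$.

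**Definition 9 (stochastic causal homogeneity).** The collection $\kappa$ is *homogeneous* if $\kappa_X(\cdot\mid x)$ is a point mass at every atom $x$, and every box $b:P\to Y$ satisfies
$$(\kappa_Yf_b)(\cdot\mid p)=g_b(\cdot\mid p')\qquad\text{for }\pi_P\text{-almost every }(p,p').\tag{3}$$

In words, the effect of a micro cause on the macro variable $Y'$ is determined by whichever macro value that cause is sent to. For deterministic $\kappa$ this is (2), up to null sets. The box equation $\kappa_Yf_b=g_b\kappa_P$ is only the average of (3) over $p'$.

Let $\mathcal H$ be the set of homogeneous collections, two being identified when they have the same measures $\pi_X$. It is a Borel subset of $\prod_X\mathrm{Prob}(X\times X')$, as shown in Appendix B.

Each $\kappa$ defines a family $\tilde\kappa$ by memoization. For each distinct pair $(X,x)$ occurring in $a\in A$, draw once from $\kappa_X(\cdot\mid x)$, independently, and write the result on every $X$-wire that carries $x$.

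**Theorem 10.** *Let $F$ have densities, and let $F'$ be any model.*

*(a) The map $Q\mapsto\alpha^Q=\int\tilde\kappa\,Q(d\kappa)$ is a bijection from the probability measures on $\mathcal H$ to the almost natural families.*

*(b) If $\mathcal H$ is empty, then $\varepsilon(\alpha)=1$ for every family $\alpha$.*

*Consequently, the following are equivalent: a homogeneous collection exists; an almost natural family exists; some family has $\varepsilon(\alpha)<1$.*

**Proof.** See Appendix B. ∎

An abstraction thus has two possible sources of randomness. One is a global choice of $\kappa$. The other is independent noise attached to values that are not atoms. The noise disappears when macro values can be told apart by their effects.

**Corollary 11.** *Let $F$ have densities, and let $b:X\otimes Z\to Y$ be a box, where $Z$ is a possibly empty list. Suppose that for any two distinct $x',x''\in X'$, the measures $g_b(\cdot\mid x',z')$ and $g_b(\cdot\mid x'',z')$ differ on a set of $z'$ of positive $\lambda'_Z$-measure. Then $\kappa_X$ is deterministic almost everywhere for every $\kappa\in\mathcal H$.*

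**Proof.** Since $\tilde\kappa$ is almost natural, $\kappa_W\lambda_W=\lambda'_W$ for every variable $W$. So $\pi_Z$ has second marginal $\lambda'_Z$. By (3) and Fubini's theorem, for almost every $x$ and $\kappa_X(\cdot\mid x)$-almost every $x'$,
$$g_b(\cdot\mid x',z')=(\kappa_Yf_b)(\cdot\mid x,z)\qquad\text{for }\pi_Z\text{-almost every }(z,z').$$
For a given $x$, the hypothesis allows at most one such $x'$. ∎

Under continuity assumptions, the existence criterion also holds for Definition 2 itself, with no exceptional sets.

**Corollary 12.** *Let $F$ have densities. Suppose that the micro spaces are Polish, each $\lambda_X$ has full support, and each $f_b$ is continuous in total variation. Suppose also that the macro spaces are compact metrizable and each $g_b$ is weakly continuous. Then $F_H$ is a $\Phi$-abstraction of $F_G$ if and only if $\mathcal H$ is nonempty.*

**Proof.** See Appendix C. ∎

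We close with two examples. The first shows that, in contrast to the finite case, an abstraction may exist although no deterministic one does.

**Example 13.** On the graph $X\to Y$, consider
$$F:\ X\sim N(0,1),\ \ Y\mid x\sim N(x,1),\qquad F':\ X'\sim N(0,1),\ \ Y'\mid x'\sim N(x',2).$$
Let the intervened state of $Y'$ be $N(0,2)$, and let all the others be $N(0,1)$. The two collections
$$\kappa_X(\cdot\mid x)=\delta_{\pm x},\qquad\kappa_Y(\cdot\mid y)=N(\pm y,1),$$
with matching signs, are homogeneous. Their memoized families commute with every wiring and run at every point, so they are natural.

There are no other homogeneous collections. By Corollary 11, $\kappa_X$ is a function $\tau$, and by (3) it preserves $N(0,1)$. Let $\Psi$ be the standard normal distribution function. For almost every $x$, equation (3) gives
$$\Psi\big(\tau(x)/\sqrt2\big)=\int\kappa_Y\big((0,\infty)\mid y\big)\,N(x,1)(dy).$$
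The right side is smooth in $x$. It lies in $(0,1)$ for some $x$, hence for all $x$, so we may take $\tau$ to be smooth.

At a critical point, $\tau$ would map an interval of length $\eta$ into one of length $o(\eta)$, which is impossible for a map preserving $N(0,1)$. So $\tau$ is strictly monotone, and therefore $\tau(x)=\pm x$. Equation (3) then determines $\kappa_Y$ almost everywhere, because Gaussian convolution is injective on $L^\infty$.

By Theorem 10, every abstraction has $\alpha_Y(\cdot\mid y)=qN(y,1)+(1-q)N(-y,1)$ almost everywhere, for some $q\in[0,1]$. None is deterministic.

**Example 14.** The density hypothesis cannot be dropped. Add to both models of Example 13 a variable $Z$ whose mechanism $Y\to Z$ is the identity and whose intervened state is that of $Y$. Equation (3) for the new mechanism forces $\kappa_Y$ to be deterministic. So $\mathcal H$ is empty, by Example 13.

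Nevertheless, there is a natural transformation. Leave the $X$-wires unchanged, and add one independent $N(0,1)$ draw to each distinct real number occurring on the $Y$- and $Z$-wires, using the same draw for all its occurrences. This commutes with wirings and with runs of the identity mechanism. It also commutes with the other runs, because these almost surely produce a number that has not yet occurred.

## 8. Discussion

We have characterized the existence of abstractions without assuming determinism, and have described all of them. For finite models, stochastic transformations add mixtures but relate no new pairs of models. The restriction to deterministic components in recent categorical work therefore loses nothing there as far as existence is concerned. For continuous models it does lose something, as Example 13 shows.

The difference comes from atoms. When a value can recur by chance, a transformation cannot tell a recurrence from a copy, and so must treat the two alike. When a value cannot recur by chance, noise can be attached to it consistently.

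The zero-one law shows that these conclusions survive a large weakening of Definition 2. If no homogeneous collection exists, then however the micro data are processed, the result can be distinguished from macro data almost perfectly on some diagram. A graded notion of approximate abstraction in total variation must therefore limit or weight the diagrams on which it is tested.

Our criterion does not cover continuous micro models without densities, such as those with deterministic mechanisms. Example 14 shows that noise can then be shared between different variables. Describing the abstractions in that case remains a problem for future work.

## Appendix A. Proof of Theorem 6(b)

Let $\hat\mu$ be the empirical law of $n$ independent draws from a law $\mu$ on at most $d$ points. By the Cauchy–Schwarz inequality, $\mathbb E\|\hat\mu-\mu\|^2\le d/(4n)$. Markov's inequality then gives
$$\Pr\big(\|\hat\mu-\mu\|\ge\gamma/2\big)\le\eta:=\frac d{n\gamma^2}.$$

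Take $T$ and $\theta$ as in the proof of part (a). Let $h_0:T\to A$ output $n$ copies of $T$ and, for each pair $(b,p)$, the results of $n$ runs of $b$ on the wires indexed by $p$. Then $A$ has $n(s+k)$ wires.

For $u\in A'$, let $\tau_u$ be the collection recorded in the first copy of $T$. Let $E$ be the set of $u$ such that, for every $(b,p)$, the empirical law of the corresponding $n$ results is at distance less than $\gamma/2$ from $g_b(\cdot\mid\tau_up)$. For every macro input, $F'(h_0)$ gives $E$ probability at least $1-k\eta$. Hence
$$F'(h_0)\alpha_T(E\mid\theta)\ge1-k\eta.$$

Now draw $a$ from $F(h_0)(\cdot\mid\theta)$ and $u$ from $\beta_A(\cdot\mid a)$, where $\beta$ is the shuffled version of $\alpha$. Every micro value occupies at least $n$ wires of $a$. By Lemma 4(2), $u=\tau_ua$ except with probability $s/n$. Also, except with probability $k\eta$, all the empirical laws in $a$ are at distance less than $\gamma/2$ from the corresponding $f_b(\cdot\mid p)$.

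If both statements held and $u$ were in $E$, the triangle inequality would give
$$\big\|((\tau_u)_Yf_b)(\cdot\mid p)-g_b(\cdot\mid\tau_up)\big\|<\gamma\qquad\text{for all }(b,p),$$
contradicting the definition of $\gamma$. Therefore
$$\beta_AF(h_0)(E\mid\theta)\le s/n+k\eta.$$
By Lemma 4(1), some $h=w_\sigma h_0$ has $\mathrm{err}(\alpha,h)\ge1-s/n-2k\eta$. ∎

## Appendix B. Proof of Theorem 10

Every standard Borel space is Borel isomorphic to a compact metric space. We give each micro and macro value space such a topology. No continuity of the kernels is assumed. The space
$$M=\prod_X\mathrm{Prob}(X\times X')$$
is compact and metrizable in the weak topology. For $\pi\in M$ and a list $C$, let $\pi_C$ be the product of the measures $\pi_X$ over the wires of $C$. It depends continuously on $\pi$.

Let $K\subset M$ be the closed set on which each $\pi_X$ has first marginal $\lambda_X$. For a measurable family of probability measures on a product of standard Borel spaces, conditional distributions can be chosen jointly measurable in the parameter and the conditioning value (Kallenberg, 2017, Chapter 1). We can thus write
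$$\pi_X(dx,dx')=\lambda_X(dx)\,\kappa^\pi_X(dx'\mid x)\qquad(\pi\in K),$$
with $\kappa^\pi_X$ measurable in $(\pi,x)$. We regard $\mathcal H$ as a subset of $K$. Steps 3 and 5 show that its two defining conditions are Borel.

**Step 1. Null sets.** We need four facts.

*(i) For each box, $f_b(\cdot\mid p)\ll\lambda_Y$ for $\lambda_P$-almost every $p$.* The output of any experiment $I\to Y$ comes from a box, so $\lambda_Y\ll m_Y$. Let $Z$ be the zero set of $d\lambda_Y/dm_Y$. Every experiment gives $Z$ measure zero, and $f_b\lambda_P$ is the law of a random experiment. Hence $f_b(Z\mid p)=0$ for almost every $p$. Outside $Z$, the measures $m_Y$ and $\lambda_Y$ have the same null sets, which proves the claim. In particular, (3) does not depend on the version of $\kappa$.

*(ii) If $t:I\to C$ is a composite of runs, then $F(t)\ll\lambda_C$.* This follows by induction from (i) and Fubini's theorem, because the inputs of a run lie on distinct wires.

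*(iii) If a run on $A$ has input list $P$, and $D\subset P$ is $\lambda_P$-null, then the set of $a\in A$ that feed it a point of $D$ is negligible.* By Lemma 1, any experiment $I\to A$ has the form $wt$ with $t$ as in (ii). The inputs of the run carry distinct variables, so they are copies of distinct output wires of $t$. Now apply (ii).

*(iv) If (1) holds outside negligible sets for $h_1$ and $h_2$, the same is true for $h_2h_1$.* Let $D_1,D_2$ be the exceptional sets. For $h_2h_1$ take $D_1\cup\{a:F(h_1)(D_2\mid a)>0\}$. This is negligible because $h_1e$ is an experiment whenever $e$ is.

**Step 2. Each $\alpha^Q$ is almost natural.** By construction, each $\tilde\kappa$ commutes with every wiring at every point. By Lemma 1 and (iv), it remains to consider a run of a box $b:P\to Y$. Fix a point $a$, and let $p$ be the input it supplies. Suppose that $\kappa\in\mathcal H$, that $f_b(\cdot\mid p)\ll\lambda_Y$, and that the equality in (3) holds at this $p$ for $\kappa_P(\cdot\mid p)$-almost every $p'$.

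Run the micro box first. Almost surely, the new value $y$ either is an atom or differs from all values on the $Y$-wires of $a$. At an atom $\kappa_Y$ is a point mass, so reusing a draw is the same as drawing afresh. Applying $\tilde\kappa$ therefore gives the product law
$$\tilde\kappa_A(\cdot\mid a)\otimes(\kappa_Yf_b)(\cdot\mid p).$$

Apply $\tilde\kappa$ first instead. The macro input $p'$ has law $\kappa_P(\cdot\mid p)$, since its variables are distinct. Hence $g_b(\cdot\mid p')=(\kappa_Yf_b)(\cdot\mid p)$ almost surely, and running the macro box gives the same product law.

By (i) and Fubini's theorem, for $\lambda_P$-almost every $p$ our suppositions hold for $Q$-almost every $\kappa$. Integrating over $Q$ and using (iii) proves the claim.

**Step 3. Extracting a measure from an arbitrary family.** Let $\alpha$ be any family, $\beta$ its shuffled version, and $\varepsilon=\varepsilon(\alpha)$. By Lemma 4(1), $\varepsilon(\beta)\le\varepsilon$.

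Let $L_N$ be the list with $N$ wires for each variable. Draw $\xi$ from $\lambda_{L_N}$ and $\xi'$ from $\beta_{L_N}(\cdot\mid\xi)$. Let $Q_N$ be the law on $M$ of the empirical measures
$$\Big(\frac1N\sum_{i=1}^N\delta_{(\xi_{X,i},\,\xi'_{X,i})}\Big)_X.$$
Pass to a subsequence along which $Q_N$ converges weakly to some $Q$. By the law of large numbers the first marginals converge in probability to the $\lambda_X$, so $Q(K)=1$.

Let $x$ be an atom and $0<c<\lambda_X(\{x\})$. The set
$$D_{x,c}=\{\pi\in M:\pi_X(\{(x,v)\})\ge c\text{ for some }v\in X'\}$$
is closed. Indeed, along a convergent sequence of its members we may assume that the witnesses converge to some $v$. By the portmanteau theorem, the limit measure gives mass at least $c$ to every closed neighborhood of $(x,v)$, and hence to that point.

With probability tending to one, $x$ occupies at least $cN$ of the $X$-wires of $\xi$. Lemma 4(2) then gives $Q_N(D_{x,c})\to1$, so $Q(D_{x,c})=1$.

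Within $K$, the intersection of the sets $D_{x,c}$, over the countably many atoms and rational $c$, consists exactly of those $\pi$ for which $\kappa^\pi$ is a point mass at every atom. Thus $Q$-almost every $\pi$ has this property.

**Step 4. The measure $Q$ reproduces experiments.** We claim that every random experiment $t:I\to C$ with $F(t)\ll\lambda_C$ satisfies
$$\Big\|\int\kappa^\pi_CF(t)\,Q(d\pi)-F'(t)\Big\|\le\varepsilon.\tag{4}$$

Let $\rho=dF(t)/d\lambda_C$, let $r$ be the number of wires of $C$, and take $N\ge r$. Let $j$ be an injection from the wires of $C$ to those of $L_N$ that preserves variables. Define a random experiment $e_j:I\to L_N$ by placing the output of $t$ on the wires $j$ and filling the other wires by independent uses of the $\ell_X$.

The law $F(e_j)$ has density $\rho(\xi_j)$ with respect to $\lambda_{L_N}$. The marginal of $F'(e_j)$ on the wires $j$ is $F'(t)$. Since $\beta$ has error at most $\varepsilon$ on $e_j$, the measure
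$$D\mapsto\mathbb E\big[\rho(\xi_j)\,1_D(\xi'_j)\big]$$
is within $\varepsilon$ of $F'(t)$.

Now choose $j$ uniformly and independently of $(\xi,\xi')$, and let $\mu_N$ be the law of $(\xi_j,\xi'_j)$. Averaging over $j$ shows that
$$\nu_N(D)=\int\rho(c)\,1_D(c')\,\mu_N(dc,dc')$$
is also within $\varepsilon$ of $F'(t)$.

Sampling the wires with replacement would give $\int\pi_C\,Q_N(d\pi)$ in place of $\mu_N$. The two sampling schemes differ by at most $r^2/N$ in total variation. Hence
$$\mu_N\longrightarrow\mu:=\int\pi_C\,Q(d\pi)\qquad\text{weakly}.\tag{5}$$

All the $\mu_N$ and $\mu$ have first marginal $\lambda_C$. Let $\varphi$ be continuous on $C'$. Replacing $\rho$ by a continuous function $\rho_0$ changes the integral of $\rho(c)\varphi(c')$ under any of these measures by at most $\|\varphi\|_\infty\|\rho-\rho_0\|_{L^1(\lambda_C)}$. Continuous functions are dense in $L^1(\lambda_C)$, so (5) implies that $\nu_N$ converges weakly to $\int\kappa^\pi_CF(t)\,Q(d\pi)$. Total variation distance is lower semicontinuous under weak convergence, and (4) follows.

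**Step 5. $Q(\mathcal H)\ge1-\varepsilon$.** Define a random experiment $t_m$ as follows. For each box $b:P\to Y$ and each $i\le m$, produce an input $p_{b,i}$ by independent uses of the $\ell_X$. Run $b$ on it $m$ times, obtaining $y_{b,i,1},\dots,y_{b,i,m}$. Report each input and each result once. By (i), inequality (4) applies to $t_m$.

Consider two laws on infinite macro arrays $(p'_{b,i},y'_{b,i,l})$, where $i,l\ge1$. Under both, the rows indexed by $(b,i)$ are independent.

- Under $\Lambda'$, draw $p'_{b,i}$ from $\lambda'_P$. Then draw the $y'_{b,i,l}$ independently from $g_b(\cdot\mid p'_{b,i})$.
- Under $\Lambda^\pi$, draw $(p_{b,i},p'_{b,i})$ from $\pi_P$. Then draw the $y'_{b,i,l}$ independently from $(\kappa^\pi_Yf_b)(\cdot\mid p_{b,i})$, and forget $p_{b,i}$.

Their marginals on $i,l\le m$ are $F'(t_m)$ and $\kappa^\pi_CF(t_m)$, where $C$ is the output list of $t_m$. Cylinder sets approximate every measurable set in measure, so (4) gives
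$$\Big\|\int\Lambda^\pi\,Q(d\pi)-\Lambda'\Big\|\le\varepsilon.$$

Let $E$ be the Borel event that, in every row, the empirical law of $y'_{b,i,1},y'_{b,i,2},\dots$ converges weakly to $g_b(\cdot\mid p'_{b,i})$. By the law of large numbers, $\Lambda'(E)=1$.

Under $\Lambda^\pi$, these empirical laws converge almost surely to $(\kappa^\pi_Yf_b)(\cdot\mid p_{b,i})$. So a row meets the requirement with probability equal to the $\pi_P$-measure of the set where the equality in (3) holds. Each box has infinitely many independent rows. Hence $\Lambda^\pi(E)$ is $1$ if (3) holds for all boxes, and is $0$ otherwise.

Together with Step 3, this gives
$$Q(\mathcal H)=\int\Lambda^\pi(E)\,Q(d\pi)\ge1-\varepsilon,$$
which proves part (b).

**Step 6. Representation and uniqueness.** Under $\lambda_C$, two wires of the same variable almost surely agree only at an atom. So $\tilde\kappa_C=\kappa_C$ outside a $\lambda_C$-null set that is the same for all $\kappa\in\mathcal H$. Every probability measure $R$ on $\mathcal H$ therefore satisfies
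$$\lambda_C(dc)\,\alpha^R_C(dc'\mid c)=\int\pi_C(dc,dc')\,R(d\pi).\tag{6}$$

Negligible sets are $\lambda_C$-null. Thus the class of $\alpha^R$ determines the $R$-integral of every function $\pi\mapsto\prod_i\int\varphi_i\,d\pi_{X_i}$ with continuous $\varphi_i$. These functions span an algebra that contains the constants and separates the points of $M$. By the Stone–Weierstrass theorem they determine $R$, so the map in (a) is injective.

Finally, let $\alpha$ be almost natural. The single point of $I$ is not negligible, so $\varepsilon(\alpha)=0$. By Step 5, the measure $Q$ of Step 3 is concentrated on $\mathcal H$.

By Lemma 4(3), $\beta_{L_N}=\alpha_{L_N}$ almost everywhere. Equation (1) for the projections $L_N\to C$ then gives $\mu_N(dc,dc')=\lambda_C(dc)\,\alpha_C(dc'\mid c)$ for all large $N$. By (5) and (6), $\alpha_C=\alpha^Q_C$ holds $\lambda_C$-almost everywhere, for every list $C$.

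Write an arbitrary experiment $I\to A$ as $wt$, where $t:I\to C$ is a composite of runs and $w$ is a wiring. By (ii), for $F(t)$-almost every $c$,
$$\alpha_A(\cdot\mid wc)=F'(w)\alpha_C(\cdot\mid c)=F'(w)\alpha^Q_C(\cdot\mid c)=\alpha^Q_A(\cdot\mid wc).$$
So $\alpha$ and $\alpha^Q$ agree outside negligible sets, and the map in (a) is surjective. The stated equivalences follow from (a), (b), and the fact that almost natural families have $\varepsilon(\alpha)=0$. ∎

## Appendix C. Proof of Corollary 12

Necessity follows from Theorem 10. For sufficiency, take $\kappa\in\mathcal H$ and use the topologies given in the statement.

The set of $p$ with $f_b(\cdot\mid p)\ll\lambda_Y$ is closed, by continuity in total variation. It has full $\lambda_P$-measure by Step 1(i) of Appendix B, so it is all of $P$.

Let $S_X\subset X\times X'$ be the support of $\pi_X$. Both sides of (3) are weakly continuous in $(p,p')$. They therefore agree on the whole support of $\pi_P$, which is the product of the relevant sets $S_X$.

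Since $X'$ is compact, the projection of $S_X$ to $X$ is closed. It has full measure, so it is all of $X$. A Borel set with nonempty compact sections contains the graph of a Borel function (Kechris, 1995, Theorem 18.18). Let $s_X$ be such a function for $S_X$.

On the $\lambda_X$-null set where $\kappa_X(\cdot\mid x)$ is not concentrated on the section of $S_X$ at $x$, replace it by $\delta_{s_X(x)}$. This changes nothing at atoms, and it changes none of the measures $(\kappa_Yf_b)(\cdot\mid p)$.

The equality in (3) now holds for every $p$ and $\kappa_P(\cdot\mid p)$-almost every $p'$. The calculation in Step 2 of Appendix B therefore applies at every point, and $\tilde\kappa$ is natural. ∎
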